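# The Effective Number of Views in Incomplete Multiple Kernel Alignment Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Incomplete multiple kernel alignment (MKA) maximization imputes missing kernel entries so as to raise the clustering objective. With nothing missing it is SimpleMKKM. We ask what it computes when *almost* nothing is missing. Suppose that a vanishing fraction of the samples miss up to $r$ of the $m$ views, and that the gaps of size $r$ are spread over all views. For arbitrary bounded kernels whose SimpleMKKM value grows linearly in the sample size, the optimal value jumps by a factor between $1+r/m$ and $1+r$, and both ends are attained. If the views share their cluster means and carry uncorrelated noise of equal covariance, then, under an eigengap, the solution weighs signal against noise as if there were only $(m+r)/(1+r)$ views. In a Gaussian model with orthogonal signal and noise, we find the exact recovery thresholds for exchangeable missing patterns at any feasible missing ratio. They lie strictly below the threshold of zero filling, however the orthogonality constraint is rescaled. Finally, in a slightly perturbed model with vanishing missing ratio, the alternating algorithm, with exact steps and random tie-breaking, moves from an almost perfect embedding to almost chance accuracy.

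**Index Terms**—multiple kernel clustering, incomplete multi-view clustering, kernel alignment maximization, recovery threshold

## 1 Introduction

Multiple kernel clustering gains from having many views because cluster structure is shared among them and noise is not. If each of $m$ views has between-cluster second moment $B$ and independent noise of covariance $\Sigma$, the combined kernel ranks shared directions by $\Sigma+mB$. SimpleMKKM [2] exploits this gain while learning the kernel weights by a min-max criterion.

When some views are absent, one can fill the gaps first and cluster afterwards, or optimize both together [3]. Liu's incomplete MKA maximization [1] takes the second route. It writes the missing features as an orthogonal transformation of the observed ones, and chooses the transformation that maximizes the SimpleMKKM value. It reduces to SimpleMKKM on complete data, so one expects a few incomplete samples to change little.

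In this paper, we show that this expectation is false, and we compute how much of the multi-view gain survives. The orthogonality constraint lets a few imputed samples carry as much energy as all the observed ones. Moreover, the same score can be written into all $r$ missing views of a sample, so imputed noise adds up as coherently as imputed signal. The signal gain rises from $m$ to $m+r$, while the noise gain rises from $1$ to $1+r$. With $n$ samples and $k$ clusters, our results are as follows.

- For arbitrary bounded kernels, we bound the resulting jump of the optimal value sharply from both sides (Theorem 1).
- For views with common cluster means and uncorrelated noise of equal covariance, and under an eigengap, $mk$ suitably placed incomplete samples replace $\Sigma+mB$ by $\Sigma+\frac{m+r}{1+r}B$ as $n\to\infty$ (Theorems 2 and 3). This changes the embedding of the *complete* samples.
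- In a Gaussian model, we give the exact thresholds for exchangeable missing patterns (Theorem 4). Under the missing-data protocol of [1], the optimum loses the clusters once the noise-to-signal ratio reaches $2$, whatever $m$ is. Zero filling tolerates any ratio below $m/2$.
- In a nearby model with vanishing missing ratio, the exactly solved iteration is drawn from its zero-filled start to the same failure (Theorem 5).

Section 2 reviews related work. Section 3 characterizes the optimum, Section 4 derives the thresholds, and Section 5 follows the iteration. Section 6 concludes.

## 2 Related Work

### 2.1 SimpleMKKM

Let $\mathrm{Tr}_k$ denote the sum of the $k$ largest eigenvalues, $\Delta$ the simplex, and $K_\gamma=\sum_p\gamma_p^2K_p$. SimpleMKKM [2] computes

$$J=\min_{\gamma\in\Delta}f(\gamma),\qquad f(\gamma)=\max_{H^\top H=I_k}\mathrm{Tr}(K_\gamma HH^\top)=\mathrm{Tr}_k(K_\gamma),\tag{1}$$

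and clusters the rows $h_i$ of $H$. Liang et al. [4] prove that its weights are consistent for complete data under an eigengap.

### 2.2 Incomplete MKA Maximization

Let $K_p^{(oo)}$ be the observed block of the $p$-th kernel. The method of [1] completes it as

$$K_p=\begin{pmatrix}K_p^{(oo)}&K_p^{(oo)}W_p\\ W_p^\top K_p^{(oo)}&W_p^\top K_p^{(oo)}W_p\end{pmatrix},\qquad W_p^\top W_p=\alpha I,\tag{2}$$

and seeks $J^*=\max_WJ(W)$. In [1], $\alpha=1$. We allow any fixed $\alpha>0$, to see whether rescaling helps. The constraint requires each view to be observed on at least half of the samples, which we assume throughout.

The algorithm of [1] starts from zero filling. It alternates between solving (1) and maximizing each $\mathrm{Tr}(K_pHH^\top)$ over $W_p$. The theory in [1] is a generalization bound for the alignment loss, and does not identify the solution.

### 2.3 Analyses of Imputation and Fusion

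The closest precedent we know is in psychometrics. Van Buuren and van Rijckevorsel [5] impute categorical data by maximizing internal consistency, and find this practical only when the variables are well correlated. Josse and Husson [6] regularize iterative PCA imputation against overfitting. For complete data, Yang and Ma [7] discuss how view-specific components defeat the SVD of stacked views, and Baharav et al. [8] analyze that estimator in high dimension. Guan [9] and Even [10] study clustering when individual entries are missing at random. These works do not treat criterion (2), and we know of no earlier description of its large-sample optimum.

Our proofs borrow Pataki's rank argument [11] and the multiplier technique for trust-region problems [12].

## 3 The Optimum of Incomplete MKA Maximization

### 3.1 The Formulation in Feature Space

Fix $m,k\ge2$ and $1\le r\le m-1$. Sample $i$ is observed in the views $O_i$. Write $d_i=|O_i|$ and $r_i=m-d_i$, and assume $r_i\le r$. An *interval* is one of the $m$ sets $\{p,\dots,p+r-1\}$ modulo $m$. Each view lies in $r$ intervals.

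Let $\Phi_p$ have the feature vector $\phi_{ip}$ as row $i$ if $p\in O_i$, and zero otherwise. Let $Z_p$ equal $W_p^\top\Phi_p^{(o)}$ on the missing rows and zero elsewhere. Then

$$K_p=(\Phi_p+Z_p)(\Phi_p+Z_p)^\top,\qquad Z_p^\top Z_p\preceq\alpha\,\Phi_p^\top\Phi_p.\tag{3}$$

Put $\mathcal P=\{P:0\preceq P\preceq I,\ \mathrm{Tr}P=k\}$, so that $f(\gamma)=\max_{P\in\mathcal P}\mathrm{Tr}(K_\gamma P)$.

**Lemma 1.** *Let $\gamma^*$ solve (1), with $J>0$. Some $P\in\mathcal P$ of rank at most $k+m$ satisfies $\mathrm{Tr}(K_\gamma P)\ge J$ for all $\gamma\in\Delta$. Moreover, $f(\gamma)\ge J(1+\|\gamma-\gamma^*\|_1^2)$.*

*Proof.* The minimax theorem gives $P\in\mathcal P$ with $\min_\gamma\sum_p\gamma_p^2c_p=J$, where $c_p=\mathrm{Tr}(K_pP)$. Since $\sum_p(\gamma_p^*)^2c_p\le f(\gamma^*)=J$, the point $\gamma^*$ minimizes this quadratic, and so $\gamma_p^*=J/c_p$. Hence

$$f(\gamma)\ge J\sum_p\frac{\gamma_p^2}{\gamma_p^*}=J\Big(1+\sum_p\frac{(\gamma_p-\gamma_p^*)^2}{\gamma_p^*}\Big)\ge J(1+\|\gamma-\gamma^*\|_1^2).$$

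Take $P$ extreme among the members of $\mathcal P$ with the same $c_p$, and let $j$ of its eigenvalues lie in $(0,1)$. If $j(j+1)/2>m+1$, a nonzero symmetric perturbation on their eigenspace preserves the trace and all $c_p$, contradicting extremality. Thus $j\le m$. ∎

**Lemma 2.** *Form $K_p$ as in (2) from any $W_p$ with $\|W_p\|\le\sqrt\alpha$. Then $J^*\ge\min_\gamma\mathrm{Tr}(K_\gamma P)$ for every $P\in\mathcal P$.*

*Proof.* $\mathrm{Tr}(K_pP)$ is convex in $W_p$, and the extreme points of the ball satisfy $W_p^\top W_p=\alpha I$. So each $W_p$ can be made feasible without decreasing $\mathrm{Tr}(K_pP)$. ∎

We use Lemma 2 together with the fact that $A^\top A\preceq\alpha D^\top D$ implies $A=XD$ for some $\|X\|\le\sqrt\alpha$.

For a block matrix $U=(U_1;\dots;U_m)$ with $k$ columns, let $a_i=\sum_{p\in O_i}U_p^\top\phi_{ip}$ be the observed score of sample $i$. Let $R_i$, the $i$-th row of $R=\sum_p(\Phi_p+Z_p)U_p$, be its completed score. Define

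$$w_\lambda(d)=\frac{\lambda}{\lambda-m+d}.$$

**Lemma 3.** *For every feasible imputation, every $U$ and every $\lambda>r$,*

$$\|R\|_F^2+\sum_i\frac{\lambda-r_i}{m}\|R_i-w_\lambda(d_i)a_i\|^2\le\sum_iw_\lambda(d_i)\|a_i\|^2+\alpha\lambda\sum_p\|\Phi_pU_p\|_F^2.\tag{4}$$

*Proof.* Let $z_{ip}$ be row $i$ of $Z_pU_p$, and put $z_i=\sum_pz_{ip}=R_i-a_i$. If $r_i\ge1$, expanding the squares gives

$$\|R_i\|^2+\frac{\lambda-r_i}{r_i}\|R_i-w_\lambda(d_i)a_i\|^2=w_\lambda(d_i)\|a_i\|^2+\frac\lambda{r_i}\|z_i\|^2,$$

and $\|z_i\|^2\le r_i\sum_p\|z_{ip}\|^2$. If $r_i=0$, then $R_i=a_i$ and $w_\lambda=1$. Sum over $i$ and apply (3). ∎

### 3.2 Arbitrary Kernels

**Theorem 1.** *Suppose $\|\phi_{ip}\|\le1$. Let $n_1\le n-k$ samples be incomplete, and let $J_c$ be the value of (1) on the complete samples. Then*

$$\sqrt{J^*}\le\sqrt{(1+\alpha r)J_c}+(1+\sqrt{\alpha r})\sqrt{n_1}.$$

*If each interval is the missing set of at least $k+m$ samples, then also*

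$$\sqrt{J^*}\ge\sqrt{(1+\alpha r/m)J_c}-\sqrt{n_1}.$$

*Proof.* Split $\Phi_p=\Phi_p^c+\Phi_p'$ into complete and incomplete rows, so that $\|\Phi_p'\|_F^2\le n_1$.

For the upper bound, let $\gamma$ attain $J_c$ and let $U^\top U=I$. Averaging $\|\sum_p\pm\gamma_p\Phi_p^cU_p\|_F^2\le J_c$ over all signs gives $\sum_p\gamma_p^2\|\Phi_p^cU_p\|_F^2\le J_c$. Each row has at most $r$ imputed views, so (3) yields

$$\Big\|\sum_p\gamma_p(\Phi_p^c+Z_p)U_p\Big\|_F^2\le J_c+\alpha r(J_c+n_1).$$

Adding $\sum_p\gamma_p\Phi_p'U_p$ changes the norm by at most $\sqrt{n_1}$. Now maximize over $U$.

For the lower bound, we may assume $J_c>0$. Apply Lemma 1 to the complete samples, and write $P=XX^\top$, where $X$ has $k+m$ columns and is zero on the incomplete rows. Let $c^2+mt^2=1$. Define $\tilde X$ to be $cX$ on the complete rows, $t(X^\top X)^{1/2}$ on $k+m$ samples of each interval, and zero elsewhere. Then $\tilde X^\top\tilde X=X^\top X$, so $\tilde X\tilde X^\top\in\mathcal P$.

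The rows of $\tilde X$ that miss view $p$ have Gram matrix $rt^2X^\top X$. Hence some $W_p$ of norm at most $\sqrt\alpha$ maps them to $\sqrt{\alpha r}\,tX$. For this choice,

$$\|(\Phi_p+Z_p)^\top\tilde X\|_F\ge(c+\sqrt{\alpha r}\,t)\|(\Phi_p^c)^\top X\|_F-\sqrt{n_1}.$$

The maximum of $c+\sqrt{\alpha r}\,t$ is $\sqrt{1+\alpha r/m}$. Lemma 2 and the triangle inequality finish the proof. ∎

Thus, when $n_1=o(J_c)$ and the interval condition holds, $J^*/J_c$ is asymptotically in $[1+\alpha r/m,\,1+\alpha r]$. In particular, it does not tend to $1$. Section 4 shows that both ends occur.

### 3.3 Views with Uncorrelated Noise

To identify the embedding, we let $n\to\infty$ under two assumptions.

**(A1)** The samples are i.i.d., with labels $y_i$ and features $\phi_{ip}=\mu_{y_i}+\xi_{ip}$ in a separable Hilbert space. They have finite second moments, $\mathbb E[\xi_p\mid y]=0$, $\mathbb E\,\xi_p\xi_p^\top=\Sigma$, and $\mathbb E\,\xi_p\xi_q^\top=0$ for $p\ne q$. We put $B=\mathbb E\,\mu_y\mu_y^\top$.

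**(A2)** The patterns $O_i$ are independent of the data. Their empirical law tends to a law invariant under permutations of the views, under which $d=|O|$ satisfies $\Pr(d\ge2)>0$. Each interval is the missing set of at least $k$ samples.

The case $d\equiv m$ is a vanishing missing ratio, and it includes having only $mk$ incomplete samples. Limits are in probability. By passing to subsequences, we may treat the laws of large numbers below as almost sure. Matrix errors are in Frobenius norm.

Put $F_p=n^{-1/2}(\Phi_p+Z_p)$ and $F=[F_1,\dots,F_m]$. For $V$ with $k$ orthonormal columns, write $U_V=m^{-1/2}(V;\dots;V)$.

**Lemma 4.** *(i) Suppose $\limsup\mathrm{Tr}_k(F^\top F)\le L\le\liminf m^2J/n$, with $L>0$. Then $m^2J/n\to L$ and $\gamma^*\to\mathbf 1/m$. Any $H$ attaining $f(\gamma^*)$ satisfies, after a rotation, $FU=H\Lambda^{1/2}+o(1)$. Here $U^\top U=I$, and $\Lambda$ lists the $k$ leading eigenvalues of $F^\top F$ up to $o(1)$.*

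*(ii) The hypothesis holds with $L=\mathrm{Tr}_kM$ if $F^\top F\to M$ and some $U_V$ spans a leading invariant subspace of $M$ with positive eigenvalues.*

*Proof.* (i) We have $J\le f(\mathbf 1/m)=n\,\mathrm{Tr}_k(F^\top F)/m^2$, so Lemma 1 gives the first two claims. As $\|F\|_F=O(1)$, the matrix $[m\gamma_p^*F_p]_p$ equals $F+o(1)$. Its singular value decomposition supplies $U$ and $\Lambda$.

(ii) Let $H'$ be the orthonormal polar factor of $FU_V$. Then $F^\top H'\to U_V(U_V^\top MU_V)^{1/2}$, so $\|F_p^\top H'\|_F^2\to L/m$ for each $p$. Since $\sum_p\gamma_p^2\ge1/m$, we get $J/n\ge L/m^2-o(1)$. ∎

Call $\lambda$ *admissible* if $\lambda>r$, or if $\lambda=r$ and $\Pr(d=m-r)=0$. Define the signal and noise gains

$$S(\lambda)=\frac{\mathbb E[d^2w_\lambda]+\alpha\lambda\,\mathbb Ed}{m},\qquad N(\lambda)=\frac{\mathbb E[d\,w_\lambda]+\alpha\lambda\,\mathbb Ed}{m}.\tag{5}$$

Let $M_\lambda$ be the $m\times m$ block operator with diagonal blocks $N(B+\Sigma)$ and off-diagonal blocks $\frac{S-N}{m-1}B$. On vectors with equal blocks, and on their orthogonal complement, it acts respectively as

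$$N\Sigma+SB\qquad\text{and}\qquad N\Sigma+\Big(N-\frac{S-N}{m-1}\Big)B.\tag{6}$$

Call a feasible imputation *near-optimal* if $J(W)\ge J^*-o(n)$. Let $\mathcal B=\{i:\Pr(d=d_i)>0\}$, a set of $n-o(n)$ samples.

**Theorem 2.** *Assume (A1) and (A2). Let $\lambda$ be admissible, and let $U_V$ span a leading invariant subspace of $M_\lambda$ with positive eigenvalues. Suppose that*

$$Q:=V^\top\big(S'(\lambda)B+N'(\lambda)\Sigma\big)V\succeq0,\qquad(\lambda-r)Q=0.\tag{7}$$

*Then $m^2J^*/n\to L:=\mathrm{Tr}_kM_\lambda$. For every near-optimal imputation, Lemma 4(i) applies, $\Lambda$ tends to the leading eigenvalues of $M_\lambda$, and*

$$\liminf\mathrm{Tr}(U^\top M_{\lambda'}U)\ge L\quad\text{for all admissible }\lambda',\tag{8}$$

$$\sum_{i\in\mathcal B}\big\|\Lambda^{1/2}h_i-n^{-1/2}w_\lambda(d_i)a_i\big\|^2\to0.\tag{9}$$

*Proof. Upper bound.* For $\lambda'>r$, the right side of (4), divided by $n$, is a quadratic form in $U$ that does not involve $W$. By the law of large numbers, its operator tends to $M_{\lambda'}$ in Hilbert–Schmidt norm. Hence

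$$F^\top F\preceq M_{\lambda'}+o(1)I\tag{10}$$

uniformly over imputations. By continuity, (10) extends to $\lambda'=r$ when that value is admissible.

*Lower bound.* Take $U=U_V$, and write $B_V=V^\top BV$ and $\Sigma_V=V^\top\Sigma V$. Given its pattern, $a_i$ has second moment $\Gamma(d_i)$, where $\Gamma(d)=(d^2B_V+d\Sigma_V)/m$. Put $D=\alpha\,\mathbb Ed\,(B_V+\Sigma_V)/m$, which is positive definite. With $w'=\partial_\lambda w_\lambda=-(m-d)/(\lambda-m+d)^2$, we have

$$Q=\mathbb E[w'\Gamma]+D,\qquad G:=U_V^\top M_\lambda U_V=\mathbb E[w\Gamma]+\lambda D.$$

Reserve $k$ samples for each interval, and prescribe the imputed scores $Z_pU_p$ as follows:

- each reserved block receives $(nQ/(mr))^{1/2}$ in every missing view;
- each other $i\in\mathcal B$ receives $a_i/(\lambda-r_i)$ in every missing view;
- the remaining samples receive zero.

In each view, the Gram matrix of these scores, divided by $n$, tends to $Q/m-\mathbb E[w'\Gamma]/m=D/m$. This is also the limit of $\alpha U_p^\top\Phi_p^\top\Phi_pU_p/n$. So, after scaling by $1-o(1)$, the scores are realized by some $W_p$ with $\|W_p\|\le\sqrt\alpha$.

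Using $w^2=w-\lambda w'$, we obtain

$$R^\top R/n\to\mathbb E[w^2\Gamma]+rQ=G-(\lambda-r)Q=G.$$

By symmetry, $R^\top(\Phi_p+Z_p)U_p/n\to G/m$ for every $p$. The polar factor $H'$ of $R$ therefore satisfies $\|F_p^\top H'\|_F^2\ge\|V^\top F_p^\top H'\|_F^2\to L/m$. Lemma 2 gives $m^2J^*/n\ge L-o(1)$.

*Near-optimal imputations.* The two bounds verify the hypothesis of Lemma 4(i), so $\|FU\|_F^2\to L$. Together with (10), this proves (8). By (10), each entry of $\Lambda$ is asymptotically at most the corresponding eigenvalue of $M_\lambda$. Their sums agree in the limit, so each entry converges.

Finally, apply (4) at $\lambda'>\lambda$. Its second term, divided by $n$, is at most $\mathrm{Tr}_kM_{\lambda'}-L+o(1)$. On $\mathcal B$ the numbers $\lambda-r_i$ are bounded away from zero, so letting $\lambda'\downarrow\lambda$ gives (9). ∎

Define the **effective number of views**

$$\kappa_0=\frac{m+\alpha r}{1+\alpha r}.$$

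**Theorem 3.** *Assume (A1), (A2) and $d\equiv m$. Suppose the $k$-th eigenvalue of $\Sigma+\kappa_0B$ exceeds both its $(k+1)$-st eigenvalue and $\|\Sigma+\frac{\alpha r}{1+\alpha r}B\|$. Let $V$ and $\Lambda_0$ hold its $k$ leading eigenvectors and eigenvalues. Then every near-optimal imputation gives, up to a rotation,*

$$\sqrt n\,h_i=\big(m(1+\alpha r)\Lambda_0\big)^{-1/2}\,V^\top\sum_p\phi_{ip}+o(1)$$

*in mean square over the complete samples.*

*Proof.* Here $S=m+\alpha\lambda$ and $N=1+\alpha\lambda$, so (7) holds at $\lambda=r$. By (6), $U_V$ spans the unique leading subspace of $M_r$. By (8), $U\to U_V$ up to a rotation. By (10) and equality of the limiting traces, $\Lambda=U^\top M_rU+o(1)$. Now apply (9). ∎

On complete data, Lemma 4(ii) gives the same statement with $r=0$, that is, with $\Sigma+mB$. For $\alpha=1$, gaps of a single view reduce $m$ to $(m+1)/2$, and gaps of $m-1$ views reduce it to $2-1/m$.

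## 4 The Threshold Analysis

We now allow any missing ratio. Let $y$ be uniform on $\{1,\dots,k\}$, let the $\zeta_p\sim\mathcal N(0,I_k)$ be independent of each other and of $y$, and for $s,\nu>0$ set

$$\phi_p=\big(\sqrt{ks}\,e_y+\sqrt\nu\sin\delta\;\zeta_p,\ \ \sqrt\nu\cos\delta\;\zeta_p\big)\in\mathbb R^{2k}.\tag{11}$$

In this section $\delta=0$. Each view then contains the label exactly, beside private noise of relative strength $\nu/s$.

We say that $H$ *recovers the clusters* if, after its rows are normalized, all but $o(n)$ of them lie within $o(1)$ of $k$ orthonormal vectors indexed by the labels. Let $Y$ be the label indicator matrix with unit columns, and let $\rho(H)=\|Y^\top H\|_F^2/k$ be the alignment with the truth. A *nearest-centre partition* assigns the rows of $H$, normalized or not, to the nearest of at most $k$ distinct centres, as $k$-means does.

The functions $S$ and $N$ are strictly convex unless $d\equiv m$, in which case they are linear and increasing. They tend to infinity at each open end of the admissible range. So they have unique minimizers $\lambda_S$ and $\lambda_N$. Put

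$$\kappa_-=\frac{S(\lambda_S)}{N(\lambda_S)},\qquad\kappa_+=\frac{S(\lambda_N)}{N(\lambda_N)},\qquad\kappa_{\rm ZF}=\frac{\mathbb Ed^2}{\mathbb Ed}.$$

**Theorem 4.** *Assume (A2) and model (11) with $\delta=0$. In (a)–(c), let $H$ come from any near-optimal imputation.*

*(a) If $\nu/s<\kappa_-$, then $H$ recovers the clusters.*

*(b) If $\kappa_-<\nu/s<\kappa_+$, then it does not, and*

$$\rho(H)\to\theta\,\frac{(\mathbb E[d\,w_\lambda])^2}{mS(\lambda)},\qquad\theta=\frac{\nu N'(\lambda)}{\nu N'(\lambda)-sS'(\lambda)}\in(0,1),$$

*where $\lambda\in(\lambda_N,\lambda_S)$ solves $sS(\lambda)=\nu N(\lambda)$.*

*(c) If $\nu/s>\kappa_+$, then $\rho(H)\to0$. If also $d\equiv m$, the accuracy of every nearest-centre partition tends to $1/k$.*

*(d) SimpleMKKM on the zero-filled kernels recovers the clusters if $\nu/s<\kappa_{\rm ZF}$, and has $\rho\to0$ if $\nu/s>\kappa_{\rm ZF}$.*

*(e) For every $\alpha>0$, we have $1<\kappa_-\le\kappa_+<\kappa_{\rm ZF}$. If $d\equiv m$, then $\kappa_\pm=\kappa_0$. If $r=m-1$, then $\kappa_+\le\kappa_0$ at every missing ratio.*

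*Proof.* The difference $S-N=\mathbb E[d(d-1)w_\lambda]/m$ is positive and nonincreasing in $\lambda$. Hence $\lambda_N\le\lambda_S$, and $S'<0<N'$ strictly between them. By (6), $M_\lambda$ has

- eigenvalue $sS$ on the $k$ signal directions with equal blocks;
- a smaller eigenvalue on the other signal directions;
- eigenvalue $\nu N$ on all $mk$ noise directions.

We apply Theorem 2 with $V=(\sqrt\theta I_k;\sqrt{1-\theta}\,I_k)$, for which $Q=(\theta sS'+(1-\theta)\nu N')I_k$. In each case, $\Lambda$ tends to a positive multiple of $I_k$.

(a) Take $\lambda=\lambda_S$ and $\theta=1$. Then (7) is the optimality condition for $\lambda_S$. Since $sS>\nu N$, the leading subspace is unique, and (8) gives $U\to U_V$ up to a rotation. By (9), $\sqrt n\,h_i$ is close in mean square on $\mathcal B$ to a fixed positive multiple of $d_iw_\lambda(d_i)e_{y_i}$. This is recovery.

(b) The stated $\lambda$ and $\theta$ give $Q=0$. By (8), $U$ approaches the sum of the noise space and the equal-block signal space. Let $k\theta_n$ be its squared norm in the latter. Then

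$$\mathrm{Tr}(U^\top M_{\lambda'}U)/k=\theta_nsS(\lambda')+(1-\theta_n)\nu N(\lambda')+o(1).$$

By (8), every limit of this function of $\lambda'$ is minimized at the interior point $\lambda$. Its derivative vanishes there, which forces $\theta_n\to\theta$.

The rows of $Y$ outside $\mathcal B$ have total norm $o(1)$. So (9) and the law of large numbers give

$$Y^\top H\Lambda^{1/2}=\sqrt s\,\frac{\mathbb E[d\,w_\lambda]}{m}\sum_pU_p^{\rm sig}+o(1),\tag{12}$$

where $U_p^{\rm sig}$ is the signal half of $U_p$. As $\|\sum_pU_p^{\rm sig}\|_F^2\to mk\theta$, the limit of $\rho$ follows.

Every limit point of $U$ has a nonzero noise part. For some pattern of positive probability, the limiting rows within a cluster are therefore Gaussian with nonzero covariance. Their direction is not constant, so recovery fails.

(c) Take $\lambda=\lambda_N$ and $\theta=0$. By (8), all $U_p^{\rm sig}\to0$. Formula (12) again holds, and gives $\rho\to0$.

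If $d\equiv m$, pass to a subsequence on which $U$ converges. By (9), the empirical law of $\sqrt n\,h_i$ tends to the same spherical Gaussian in every cluster. After normalization, it tends to the uniform law on the sphere. Weak convergence to a law that gives no mass to hyperplanes is uniform over intersections of a bounded number of half-spaces [13]. So each cell takes the same fraction of every cluster up to $o(1)$, and the accuracy tends to $1/k$.

(d) With $Z_p=0$, the operator $F^\top F$ tends to (6) with $S=\mathbb Ed^2/m$ and $N=\mathbb Ed/m$, and $R_i=a_i$. Apply Lemma 4(ii) and argue as in (a) and (c).

(e) The first two inequalities follow from $S>N$ and the definitions of $\lambda_S$ and $\lambda_N$. Since $w_\lambda$ decreases in $d$, Chebyshev's association inequality, under the law of $d$ biased by $d$, gives

$$\mathbb E[d^2w_\lambda]/\mathbb E[d\,w_\lambda]\le\kappa_{\rm ZF}.$$

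This ratio exceeds $1$, so adding $\alpha\lambda\mathbb Ed$ to its numerator and denominator strictly decreases it. Thus $S/N<\kappa_{\rm ZF}$ for all admissible $\lambda$.

If $d\equiv m$, then $\lambda_S=\lambda_N=r$. If $r=m-1$, then $\lambda-m+d\ge d-1$, and so

$$\frac{(d-1)w_\lambda}{w_\lambda+\alpha\lambda}=\frac{d-1}{1+\alpha(\lambda-m+d)}\le\frac{m-1}{1+\alpha(m-1)}=\kappa_0-1.$$

Multiplying by $d(w_\lambda+\alpha\lambda)/m$ and taking expectations gives $S-N\le(\kappa_0-1)N$. ∎

The protocol of [1] is exchangeable and produces single-view samples with positive probability. It therefore has $r=m-1$, and with $\alpha=1$ we get $\kappa_+\le2-1/m$. In contrast, $\kappa_{\rm ZF}\ge\mathbb Ed\ge m/2$.

As an explicit example, let $\alpha=1$, let a fraction $\varepsilon$ of the samples keep one random view, and let the rest be complete. Then $S-N$ is constant, and minimizing (5) gives

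$$\kappa_\pm=1+\frac{(1-\varepsilon)m(m-1)}{(1-\varepsilon)m+\big(\sqrt\varepsilon+\sqrt{(m-1)\mathbb Ed}\,\big)^2}.$$

TABLE 1: Thresholds on $\nu/s$ in this example, for $m=12$.

| Missing ratio | none missing | $0^+$ | $0.1$ | $0.5$ |
|---|---|---|---|---|
| Zero filling | 12 | 12 | 11.90 | 11.15 |
| Incomplete MKA | 12 | 1.92 | 1.86 | 1.73 |

The same certificates show that Theorem 1 is sharp. For $d\equiv m$, they give $J^*/J_c\to1+\alpha r/m$ when $\nu/s<\kappa_0$, and $J^*/J_c\to1+\alpha r$ when $\nu/s>m$. These limits use only second moments, so they persist for the bounded features obtained by drawing $\zeta_p$ from the sphere of radius $\sqrt k$.

## 5 The Analysis of the Iteration

### 5.1 Evolution of the Embedding

Theorem 4 concerns near-optimal solutions, and one might hope that a local algorithm stays close to its good starting point. We show that it need not.

We assume that both subproblems are solved exactly. The imputation subproblem involves $W_p$ only on the column space of $H_u$, the rows of $H$ that miss view $p$. We break this tie by extending $W_p$ uniformly at random subject to (2). Let $H^{(0)}$ be the zero-filled solution and $H^{(t)}$ the solution after $t$ imputations.

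Take model (11) with $0<\delta<\pi/2$. Then $B=B_0\otimes I_k$ and $\Sigma=\Sigma_0\otimes I_k$, where

$$B_0=\mathrm{diag}(s,0),\qquad\Sigma_0=\nu(\sin\delta,\cos\delta)^\top(\sin\delta,\cos\delta).$$

**Theorem 5.** *Let the number $n_1$ of incomplete samples satisfy $n_1\to\infty$ and $n_1/n\to0$. Let their patterns be independent of the data, with empirical law tending to a permutation-invariant law under which $r$ views are missing with positive probability.*

*Then there are unit vectors $v_t\in\mathbb R^2$ and numbers $\ell_t\ge ms$ such that, for each fixed $t$ and up to a rotation,*

$$\sqrt n\,h_i^{(t)}=(m\ell_t)^{-1/2}(v_t\otimes I_k)^\top\sum_p\phi_{ip}+o(1)\tag{13}$$

*in mean square over the complete samples. The vector $v_0$ is the leading eigenvector of $\Sigma_0+mB_0$, and $v_t$ tends to that of $\Sigma_0+\kappa_0B_0$.*

*Consequently, let $\kappa_0<\nu/s<m$ and $\eta>0$. For small enough $\delta$ and each large enough fixed $t$, with probability tending to one, $\rho(H^{(0)})>1-\eta$ and $\rho(H^{(t)})<\eta$, and every nearest-centre partition of $H^{(t)}$ has accuracy below $1/k+\eta$.*

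*Proof.* Put $C=\Sigma_0+mB_0$ and $T=\alpha(\Sigma_0+B_0)$. Both are positive definite with positive entries. Lemma 4(ii) gives (13) for $t=0$, where $(\ell_0,v_0)$ is the Perron pair of $C$.

*Directions on the incomplete samples.* Let $x_i=\sum_{p\in O_i}(v_0\otimes I)^\top\phi_{ip}$. Under the limiting law of the incomplete patterns, let

$$\pi_j=\mathbb E\big[(m-d)^j\,v_0^\top(d^2B_0+d\Sigma_0)v_0\big].$$

For $t\ge1$, let $E_p^t$ have rows $(m/(n_1\pi_{2t-1}))^{1/2}r_i^{t-1}x_i$ on the samples that miss view $p$, and zero elsewhere. Put

$$\beta_t=\pi_{2t}/\pi_{2t-1},\qquad\beta_t'=(\pi_{2t+1}/\pi_{2t-1})^{1/2}.$$

By Cauchy–Schwarz, $1\le\beta_t\le\beta_t'\le r$, and both sequences tend to $r$. By the law of large numbers, $(E_p^t)^\top E_q^t$ tends to $I$ if $p=q$, and to $\frac{\beta_t-1}{m-1}I$ otherwise. On the rows that miss view $p$, we have $\sum_qE_q^t=\beta_t'E_p^{t+1}$.

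We prove by induction that the $t$-th imputation satisfies

$$n^{-1/2}Z_p=E_p^t(g_t\otimes I)^\top+o(1)\tag{14}$$

for a positive vector $g_t\in\mathbb R^2$ with $g_t^\top T^{-1}g_t=1$.

*Clustering step.* Assume (14). The observed features of the incomplete samples have total energy $o(n)$. So $F^\top F$ tends to $(C+\beta_tg_tg_t^\top)\otimes I$ on equal blocks, and to $(\Sigma_0+\frac{m-\beta_t}{m-1}g_tg_t^\top)\otimes I$ on their complement. The first $2\times2$ matrix dominates the second entrywise and differs from it, so its Perron root is strictly larger. Call its Perron pair $(\ell_t,v_t)$. Lemma 4 gives

$$H^{(t)}=(m\ell_t)^{-1/2}\sum_p\Big(n^{-1/2}\Phi_p(v_t\otimes I)+(g_t^\top v_t)E_p^t\Big)+o(1),\tag{15}$$

which includes (13).

*Imputation step.* Let $E$ be the polar factor of $H_u$, padded with zero rows. For $t\ge1$, (15) gives $E=E_p^{t+1}+o(1)$. The same holds for $t=0$. There the rows of $H$ are exactly linear in the observed features, with coefficients that converge after scaling, so $H_u$ is a vanishing positive multiple of $E_p^1+o(1)$.

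The objective $\|n^{-1/2}(\Phi_p+Z_p)^\top H\|_F^2$ depends on $W_p$ only through $G=n^{-1/2}Z_p^\top E$. For large $n$, this matrix ranges over all $(\alpha\Phi_p^\top\Phi_p/n)^{1/2}X$ with $\|X\|\le1$. After subtracting a constant and rescaling, the problem converges uniformly to

$$\max\ 2\langle Cv_t\otimes I,G\rangle+\tau\|G\|_F^2\qquad\text{over}\quad G=(T^{1/2}\otimes I)X,\ \ \|X\|\le1.\tag{16}$$

Here $\tau=\beta_t'g_t^\top v_t$ for $t\ge1$, and $\tau=0$ for $t=0$.

Choose $\chi>\tau\|T\|$ so that $g_{t+1}=T(\chi I-\tau T)^{-1}Cv_t$ satisfies $g_{t+1}^\top T^{-1}g_{t+1}=1$. This is possible because the positive vector $Cv_t$ is not orthogonal to the Perron vector of $T$. The Neumann series shows that $g_{t+1}$ is positive.

Every feasible $G$ has $q(G):=\mathrm{Tr}\,G^\top(T^{-1}\otimes I)G\le k$, with equality at the feasible point $g_{t+1}\otimes I$. The objective of (16) minus $\chi q$ is strictly concave and stationary at that point. So $g_{t+1}\otimes I$ is the unique maximizer of (16), and the finite-sample maximizers converge to it.

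The random extension contributes $(I-EE^\top)Z_p$. Its expected squared norm is at most $\alpha\frac{n_1}{n-n_1-k}\|\Phi_p\|_F^2=o(n)$. This proves (14) for $t+1$.

*Limit in $t$.* For $t\ge1$, the vector $g_{t+1}$ maximizes $\psi_t(g)=\|Cv_t+\beta_t'(g_t^\top v_t)g\|^2$ on the ellipse $g^\top T^{-1}g\le1$. We have

$$\ell_t^2\le\psi_t(g_t)\le\psi_t(g_{t+1})\le\ell_t\ell_{t+1}.\tag{17}$$

The first inequality uses positivity and $\beta_t\le\beta_t'$. The last holds because, for the updated $F$, the quantity $\|F^\top H^{(t)}\|_F^2$ tends to $k\psi_t(g_{t+1})/\ell_t$ and is at most $\mathrm{Tr}_k(F^\top F)\to k\ell_{t+1}$. Thus the bounded sequence $\ell_t$ increases to some $\ell$.

Let $(g,v)$ be a limit point of $(g_t,v_t)$. Then $(C+rgg^\top)v=\ell v$, so $v$ is positive and $g^\top v>0$. By (17), $g$ maximizes $\|Cv+r(g^\top v)g'\|^2$ over $g'$ in the ellipse. The gradient at $g$ is a positive multiple of $v$, so $g=Tv/\sqrt{v^\top Tv}$. It follows that

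$$\ell v=(C+rT)v=(1+\alpha r)(\Sigma_0+\kappa_0B_0)v.$$

Hence $v$ is the Perron vector of $\Sigma_0+\kappa_0B_0$, and the whole sequence $v_t$ converges to it.

*Consequences.* Let $\kappa_0<\nu/s<m$. As $\delta\to0$, we have $v_0\to(1,0)$, $\ell_0\to ms$ and $\lim_tv_t\to(0,1)$. By (13), $\rho(H^{(t)})\to ms\,v_{t,1}^2/\ell_t$, which gives both claims on $\rho$.

Also by (13), the limiting rows form a mixture of spherical Gaussians of equal variance. For small $\delta$ and large $t$, its components are arbitrarily close in total variation. The uniform convergence used in Theorem 4(c) then bounds the accuracy by $1/k+\eta$. ∎

### 5.2 Discussion and Extension

*Rescaling the constraint:* A small $\alpha$ moves $\kappa_0$ towards $m$, so it limits the damage done by a few incomplete samples. By Theorem 4(e), however, no fixed $\alpha>0$ reaches the threshold of zero filling in that model.

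*Row normalization:* In Theorem 4(c), the clusters are lost because the wrong feature directions are selected. Normalizing the rows of $H$ afterwards does not help, as the accuracy statement for $d\equiv m$ shows.

*Scope:* Only Theorem 1 is free of a statistical model. The other theorems assume statistically equivalent views and fixed $m$ and $k$, and Theorem 5 takes $n\to\infty$ before $t\to\infty$. The results do not contradict the benchmark gains reported in [1], since those data need not contain strong view-specific directions. We ran no experiments, and Table 1 evaluates exact formulas.

## 6 Conclusion

Incomplete MKA maximization agrees with SimpleMKKM on complete data, but it does not converge to it as the missing ratio vanishes. Under the assumptions of Theorem 3, the limit retains $(m+r)/(1+r)$ of the $m$ views. In the Gaussian model, its thresholds are strictly below that of its own initialization. It remains to find the corresponding limits for views of unequal quality, and to design a joint criterion that does not reward agreement between two imputed views.
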